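\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{Acceleration Can Turn a Degenerate Saddle Point into a Trap:\\
ADMM and Accelerated ADMM on a Rank-One Tensor Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum is generally expected to help optimization algorithms leave saddle
points. We show that Nesterov acceleration can have the opposite effect. We
consider rank-one symmetric tensor approximation of even order $p\ge4$ in $\R^n$,
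with a constraint matrix that multiplies the step along the solution by a factor
$\kappa$. The critical points are two global minimizers and one degenerate
saddle. For $p=4$, $9/5<\kappa\le3$, small steps, and a uniformly random starting
point on the unit sphere, ADMM and gradient descent converge to a global
minimizer almost surely. Accelerated ADMM and Nesterov's method, with the standard
momentum, converge to the saddle with probability at least $1-2e^{-cn}$, and
a sufficiently small perturbation of position and velocity does not release them.
For the associated flows we find the exact threshold in $\kappa$, for every even
$p\ge4$ and every damping $r/t$ with $r\ge3$. Finally, one instance with $p=8$,
which the gradient flow solves almost surely, traps from an open set of starting
points every inertial flow that has an $O(1/t^2)$ rate on convex quadratics and
whose damping $\mu(t)$ is such that $t\mu(t)$ has a finite or infinite limit.
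\end{abstract}

\section{Introduction}

On convex problems, acceleration changes how fast an algorithm approaches the
minimum. On non-convex problems it may also change which critical points the
algorithm can reach. Many such problems are tractable because their only critical
points are global minimizers and saddles, and randomly initialized descent methods
avoid the saddles. One would like to accelerate these methods and keep that
guarantee. This paper shows that the guarantee can be lost, with overwhelming
probability and on a simple tensor problem, and it determines where the loss
occurs for the continuous limits of the algorithms.

\subsection{Related work}

The alternating direction method of multipliers (ADMM) minimizes
$V(x)=f(x)+g(Ax)$ through the constraint $z=Ax$. Its accelerated version, A-ADMM
\cite{Goldstein}, adds the momentum that turns gradient descent (GD) into
Nesterov's method (A-GD) \cite{Nesterov}. Extending \cite{Su}, Fran\c ca, Robinson
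and Vidal \cite{FRV} derived the continuous limits
\begin{align}
\dot X+(A^TA)^{-1}\nabla V(X)&=0, & X(0)&=x_0, \label{eq:flow}\\
\ddot X+\frac rt\dot X+(A^TA)^{-1}\nabla V(X)&=0, & X(0)&=x_0,\quad \dot X(0)=0,
\label{eq:aflow}
\end{align}
called the ADMM flow and the A-ADMM flow. They proved stability of strict
minimizers and, for convex $V$ and $r\ge3$, the rates $O(1/t)$ and $O(1/t^2)$. They
closed by proposing a center manifold analysis of both flows at saddle points.

At a \emph{strict} saddle, where the Hessian has a negative eigenvalue, the known
results for the two kinds of method are alike. GD avoids such points almost surely
\cite{Lee}, and so do variants of ADMM \cite{Hong,Li}. Avoidance has also been
proved for the heavy ball method with randomly perturbed initial momentum
\cite{ONeill} and for methods of Nesterov type \cite{Dixit}; see
\cite{Musat,Chae} for recent work on time-dependent iterations. Momentum moreover
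speeds up the escape \cite{Jin,ONeill}.

At a \emph{degenerate} saddle the Hessian is positive semidefinite, and the
linearization does not decide the outcome. Such saddles arise in tensor problems
and deep networks \cite{Anandkumar}. For vanishing damping in one dimension, and
under hypotheses on the critical points, Cabot, Engler and Gadat \cite{Cabot}
proved that an open and dense set of initial conditions leads to a local
minimizer. We know of no earlier example of a saddle that the gradient flow avoids
and that attracts an open set of positions and velocities under
\eqref{eq:aflow}.

Equation \eqref{eq:aflow} is the radial form of a semilinear elliptic system, as
noted in \cite{Cabot}. We borrow two classical tools from that subject, the
Emden--Fowler change of variables \cite{Fowler} and the Pohozaev identity
\cite{Pohozaev}. The exponent $2/(p-2)$ and the damping value $(p+2)/(p-2)$ that
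appear below are known from the work of Aujol, Dossal and Rondepierre \cite{Aujol}
on convex functions such as $|x|^p$.

\subsection{Paper contributions}

Let $p\ge4$ be even, let $e$ be the last coordinate vector of $\R^n$, and consider
\begin{equation}\label{eq:V}
V(x)=\frac{\|x^{\otimes p}-e^{\otimes p}\|^2-1}{2p}
=\frac{\|x\|^{2p}}{2p}-\frac{\langle e,x\rangle^p}{p},
\qquad A=\diag(1,\dots,1,\kappa^{-1/2}).
\end{equation}
The critical points of $V$ are the global minimizers $\pm e$ and the origin, which
is a degenerate saddle. Define
\begin{equation}\label{eq:thresholds}
a=\frac1{p-1},\qquad b=\frac2{p-2},\qquad
\kappa_\infty=\frac ba,\qquad
\kappa_r=\frac{b\,(r-1-b)}{a\,(r-1-a)} .
\end{equation}
We take $r\ge(p+2)/(p-2)$, which includes every $r\ge3$. Since $a<b$, we have
$\kappa_r<\kappa_\infty$.

Our first contribution is to locate the phase transition of both flows
(Theorems~\ref{th:admm}, \ref{th:trap} and~\ref{th:escape}). For $x_0$ uniform on
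the unit sphere, the probability of converging to the saddle is as follows, with
$c>0$ independent of $n$. All other trajectories converge to a global minimizer.
\begin{center}
\begin{tabular}{l|ccc}
 & $\kappa<\kappa_r$ & $\kappa_r<\kappa\le\kappa_\infty$ & $\kappa>\kappa_\infty$\\
\hline
ADMM flow & $0$ & $0$ & $\ge1-2\exp(-cn)$\\
A-ADMM flow & $0$ & $\ge1-2\exp(-cn)$ & $\ge1-2\exp(-cn)$
\end{tabular}
\end{center}

Our second contribution is that the middle column also holds for the discrete
algorithms, for every fixed step below a bound independent of $n$
(Theorems~\ref{th:admm} and~\ref{th:trap}). Thus ADMM and GD succeed almost surely
while A-ADMM and A-GD fail with high probability. The single instance $p=4$,
$\kappa=3$ separates them for every $r\ge3$.

Our third contribution ties the failure to acceleration itself. Replace $r/t$ by
a continuous damping $\mu(t)\ge0$ for which $t\mu(t)$ has a limit in $[0,\infty]$.
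If the resulting flow has an $O(1/t^2)$ rate on convex quadratics, then on the
instance $p=8$, $\kappa=7/3$ it converges to the saddle from an open set of
starting points (Theorem~\ref{th:nogo}). The ADMM flow solves that instance almost
surely.

\subsection{Notation}

Norms are Euclidean. We write $x=(y,w)$ with $y\in\R^{n-1}$ and
$w=\langle e,x\rangle$, and set $M=(A^TA)^{-1}$, $G(x)=g(Ax)$,
$q(x)=\|x\|^{2p-2}$ and $d(x)=q(x)+w^{p-2}$. Then
\begin{equation}\label{eq:force}
M\nabla V(x)=\big(q\,y,\ \kappa(q-w^{p-2})\,w\big).
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The data $V$ and $A$ are given by \eqref{eq:V}, with $n\ge2$, $\kappa>0$ and even
$p\ge4$, and $r\ge1+2b=(p+2)/(p-2)$. The splitting is
$f(x)=\alpha\|x\|^{2p}/(2p)-\beta w^p/p$ and $G=V-f$, for some $\alpha\in(0,1)$ and
$\beta\in\R$.
\end{assumption}

As in \eqref{eq:force}, we have $M\nabla f(x)=D_f(x)x$ and $M\nabla G(x)=D_G(x)x$,
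where $D_f$ and $D_G$ are diagonal matrices of norm $O(d(x))$ whose $y$-blocks are
$\alpha qI$ and $(1-\alpha)qI$.

The letters $c,C$ denote positive constants that may change between occurrences.
No constant depends on $n$. Indeed, all our dynamics commute with the orthogonal
maps fixing $e$, and a trajectory stays in the span of $e$, its position and its
velocity. Estimates for $n=3$ therefore hold for every $n$.

\section{Discrete and Continuous Dynamical Systems}

In this section we write the algorithms in a common form and compare them with the
flow, first on bounded time intervals and then near the saddle for large times.

\subsection{ADMM and A-ADMM}

With penalty $\rho=1/h$, the A-ADMM updates are
\begin{subequations}\label{eq:aadmm}
\begin{align}
x_{k+1}&=\argmin_x\ f(x)+\tfrac\rho2\|Ax-\hat z_k+\hat u_k\|^2,\\
z_{k+1}&=\argmin_z\ g(z)+\tfrac\rho2\|Ax_{k+1}-z+\hat u_k\|^2,\\
u_{k+1}&=\hat u_k+Ax_{k+1}-z_{k+1}.
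\end{align}
\end{subequations}
For any sequence, a hat denotes the extrapolation
$\hat s_k=s_k+\gamma_k(s_k-s_{k-1})$, with $s_{-1}=s_0$. We start from $z_0=Ax_0$ and
$u_0=h\nabla g(z_0)$. ADMM is the case $\gamma_k=0$. For the accelerated methods we
assume
\begin{equation}\label{eq:gamma}
0\le\gamma_k\le1,\qquad \gamma_k=1-r/k+O(k^{-3/2}).
\end{equation}
This covers the choice $\gamma_{k+1}=k/(k+r)$ of \cite{FRV} and, with $r=3$, the
original sequence of \cite{Nesterov,Goldstein}.

The Hessians of $f$ and $g$ are bounded below. We fix any $h_0$ for which both
subproblems are strongly convex, and always take $h\le h_0$. The resolvents
$J_f=(I+hM\nabla f)^{-1}$ and $J_G=(I+hM\nabla G)^{-1}$ then fix the origin and are
Lipschitz uniformly in $h$. Since $s=J_f(s+hM\nabla f(s))$, we have
$J_f(s)=s+O(h)$ on bounded sets, and likewise for $J_G$.

Put $\xi_k=A^{-1}z_k$ and $\nu_k=A^{-1}u_k$. The optimality conditions of
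\eqref{eq:aadmm} read
\begin{equation}\label{eq:resolvent}
x_{k+1}=J_f(\hat\xi_k-\hat\nu_k),\qquad
\xi_{k+1}=J_G(x_{k+1}+\hat\nu_k),\qquad
\nu_{k+1}=hM\nabla G(\xi_{k+1}).
\end{equation}
If $\xi_k$ converges, then $x_{k+1}-\xi_{k+1}=\nu_{k+1}-\hat\nu_k\to0$, so it is
enough to follow $\xi_k$. From \eqref{eq:resolvent} we get
\begin{equation}\label{eq:scheme}
\xi_{k+1}=\hat\xi_k-hM\big(\nabla f(\xi^f_k)+\nabla G(\xi^G_k)\big),\qquad\xi_0=x_0,
\end{equation}
with $\xi_k^f=x_{k+1}$ and $\xi^G_k=\xi_{k+1}$.

The choice $\xi^f_k=\xi^G_k=\hat\xi_k$ in \eqref{eq:scheme} is ordinary A-GD for the
function $z\mapsto V(A^{-1}z)$, or GD when $\gamma_k=0$. The choice
$\xi^f_k=\xi^G_k=\xi_k$ is the heavy ball method, which for $\gamma_k=(1-1/k)^r$ is
the symplectic Euler scheme of \cite{FRV}. By the \emph{accelerated methods} we
mean these three schemes under \eqref{eq:gamma}. For them we set
\[
\delta=\sqrt h,\qquad t_k=k\delta,\qquad v_k=(\xi_k-\xi_{k-1})/\delta .
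\]

The A-ADMM flow is equivalent to
\begin{equation}\label{eq:volterra}
\dot X(t)=-\int_0^t(s/t)^rM\nabla V(X(s))\,ds,\qquad X(0)=x_0 .
\end{equation}
Picard iteration, which also applies to complex $x_0$, gives a unique local
solution that is analytic in $x_0$. The energy
\begin{equation}\label{eq:energy}
E=\tfrac12\|A\dot X\|^2+V(X)\qquad\text{satisfies}\qquad
\dot E=-\frac rt\|A\dot X\|^2 .
\end{equation}
Since $V$ is coercive, the solution is global, and $X$, $\dot X$ and $\ddot X$ are
bounded. We need the following quantitative form of the continuous limits in
\cite{Su,FRV}.

\begin{lemma}\label{lem:limit}
For each accelerated method and each $T>0$, as $h\to0$,
\[
\max_{t_k\le T}\big(\|\xi_k-X(t_k)\|+\|v_k-\dot X(t_k)\|\big)=O(\sqrt\delta),
\]
uniformly for $x_0$ in a bounded set.
\end{lemma}
\begin{proof}
Let $\Delta_k$ be the $k$th error, and suppose that $\Delta_j\le1$ for $j<k$. For
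these $j$, the points $\xi_j^f$ and $\xi_j^G$ are within $O(\delta)$ of $\xi_j$.
Hence $v_{j+1}=\gamma_jv_j-\delta M\nabla V(\xi_j)+O(\delta^2)$, and
\[
v_k=-\delta\sum_{j<k}\gamma_{j+1}\cdots\gamma_{k-1}\,M\nabla V(\xi_j)+O(\delta).
\]
By \eqref{eq:gamma} the product equals $(j/k)^r+O((j+1)^{-1/2})$. Replacing it by
$(j/k)^r$ costs $O(\delta\sqrt k)=O(\sqrt\delta)$. The integrand in
\eqref{eq:volterra} has uniformly bounded variation, so its Riemann sum has error
$O(\delta)$. Together with $\xi_k=x_0+\delta\sum_{j\le k}v_j$, this gives
$\Delta_k\le C\sqrt\delta+C\delta\sum_{j<k}\Delta_j$. Gronwall's inequality yields
$\Delta_k=O(\sqrt\delta)$, which also closes the induction for small $h$.
\end{proof}

\subsection{Self-similar variables}

Let $\Lambda=\diag(a,\dots,a,b)$ and $S_t=t^\Lambda$. The \emph{rescaled state} of
the flow at time $t$ is
\[
\Xi=(Z,U),\qquad Z=(Y,W)=S_tX=(t^ay,\,t^bw),\qquad U=tS_t\dot X .
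\]
A prime denotes differentiation with respect to $\sigma=\log t$. Put
$\epsilon=t^{-2(b-a)}$. Since $a(p-1)=1$ and $b(p-2)=2$, we have
\[
Q:=t^2q=(\|Y\|^2+\epsilon W^2)^{p-1},\qquad t^2w^{p-2}=W^{p-2}.
\]
Therefore \eqref{eq:aflow} becomes
\begin{equation}\label{eq:first}
Z'=\Lambda Z+U,\qquad
U'=(\Lambda+1-r)U-\big(QY,\ \kappa(Q-W^{p-2})W\big).
\end{equation}
We abbreviate this as $\Xi'=\mathcal F(\Xi,\epsilon)$, where $\mathcal F$ is a
polynomial. Eliminating $U$ gives
\begin{subequations}\label{eq:EF}
\begin{align}
Y''+c_yY'&=(Q_y-Q)\,Y, \label{eq:Y}\\
W''+c_wW'&=(Q_w-\kappa Q+\kappa W^{p-2})\,W, \label{eq:W}
\end{align}
\end{subequations}
where
\[
c_y=r-1-2a>0,\quad c_w=r-1-2b\ge0,\quad Q_y=a(r-1-a),\quad Q_w=b(r-1-b).
\]
Note that $\kappa_r=Q_w/Q_y$. We call $\Xi'=\mathcal F(\Xi,0)$ the \emph{limit
system}. In it, \eqref{eq:Y} reads
\begin{equation}\label{eq:Ylimit}
Y''+c_yY'+\nabla\Phi(Y)=0,\qquad \Phi(Y)=\frac{\|Y\|^{2p}}{2p}-\frac{Q_y}2\|Y\|^2 .
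\end{equation}
The critical points of $\Phi$ are the origin and the sphere of minimizers
$\|Y\|=R$, where $R^{2p-2}=Q_y$. Thus the limit system has the compact set of
equilibria
\[
\cS=\{\|Y\|=R,\ Y'=0,\ W=W'=0\}.
\]

For an accelerated method, let $\Xi_k=(Z_k,U_k)=(S_{t_k}\xi_k,\ t_kS_{t_k}v_k)$. The
next lemma says that, even for fixed $h$, the method follows the limit system with
the vanishing step $1/k$.

\begin{lemma}\label{lem:euler}
Let $\eta=\min\{1/2,\,2(b-a)\}$. If $\Xi_k$ lies in a given bounded set and $t_k$ is
large enough, then, uniformly in $h\le h_0$,
\begin{equation}\label{eq:euler}
\Xi_{k+1}=\Xi_k+\frac1k\Big(\mathcal F(\Xi_k,0)+O(t_k^{-\eta})\Big).
\end{equation}
\end{lemma}
\begin{proof}
Write $t=t_k$, so that $1/k=\delta/t\le\sqrt{h_0}/t$. We first show that
\begin{equation}\label{eq:points}
S_t\xi_k^f=Z_k+O(1/k),\qquad S_t\xi_k^G=Z_k+O(1/k).
\end{equation}
For A-GD and the heavy ball method this follows from
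$S_t(\xi_k-\xi_{k-1})=U_k/k$.

For A-ADMM, note that $h\,d(x)=O(k^{-2})$ whenever $S_tx$ is bounded. Applying this
to $\xi_k$ and $\xi_{k-1}$ gives $S_t\hat\nu_k=O(k^{-2})$. Now let $S_ts$ be bounded
and $x=J_f(s)$. Then $\|x\|\le C\|s\|=O(t^{-a})$, so $\|hD_f(x)\|\le1/2$ for large
$t$. Since $x=(I+hD_f(x))^{-1}s$ and $D_f$ is diagonal, $S_tx$ is bounded. Hence
$hD_f(x)=O(k^{-2})$ and $S_t(x-s)=O(k^{-2})$. The same holds for $J_G$, and
\eqref{eq:points} follows from \eqref{eq:resolvent}.

The expressions $t^2S_tM\nabla f(S_t^{-1}Z)$ and $t^2S_tM\nabla G(S_t^{-1}Z)$ are
polynomials in $(Z,\epsilon)$. Their sum is
$N(Z,\epsilon)=(QY,\kappa(Q-W^{p-2})W)$. By \eqref{eq:scheme} and \eqref{eq:points},
\begin{align*}
U_{k+1}&=(1+\tfrac1k)^{I+\Lambda}
\big[\gamma_kU_k-\tfrac1kN(Z_k,\epsilon)+O(k^{-2})\big],\\
Z_{k+1}&=(1+\tfrac1k)^{\Lambda}Z_k+\tfrac1{k+1}U_{k+1}.
\end{align*}
Expanding with \eqref{eq:gamma} gives \eqref{eq:euler}, because
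$\epsilon+k^{-1/2}=O(t^{-\eta})$.
\end{proof}

\section{A Review of Stable Manifolds}

We collect the standard facts used below. The first is the analytic stable manifold
theorem in codimension one.

\begin{theorem}[see {\cite[Ch.~13]{Coddington}}]\label{th:stable}
Consider an equilibrium of a real analytic vector field. Suppose that its
linearization has one simple positive eigenvalue and that all other eigenvalues
have negative real part. Then there are a neighborhood $\mathcal O$ of the
equilibrium and an analytic function $\chi:\mathcal O\to\R$ such that:
\begin{itemize}
\item[(i)] every solution starting at a zero of $\chi$ converges to the equilibrium;
\item[(ii)] every solution that stays in $\mathcal O$ for all later times starts at a
zero of $\chi$.
\end{itemize}
\end{theorem}

The second is a comparison principle for scalar equations.

\begin{lemma}\label{lem:scalar}
Let $u$ be a bounded solution of $u''+c_0u'=\omega(\sigma)u$ on
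$[\sigma_0,\infty)$, where $c_0\ge0$ and $\omega\ge\omega_0>0$ is continuous. Then
$|u(\sigma)|\le|u(\sigma_0)|\exp(-\lambda(\sigma-\sigma_0))$ for some $\lambda>c_0$.
\end{lemma}
\begin{proof}
Let $\lambda_+>0$ and $-\lambda<-c_0$ be the roots of $\psi^2+c_0\psi-\omega_0$. Where
$u\ne0$, the function $\psi=u'/u$ satisfies
\begin{equation}\label{eq:riccati}
\psi'\ge\omega_0-c_0\psi-\psi^2 .
\end{equation}
If $\psi>-\lambda$ at some time, comparison shows that $u$ has no later zero and
that $\liminf\psi\ge\lambda_+$, so $u$ is unbounded. This applies in particular just
after a simple zero. Hence either $u\equiv0$, or $u$ has no zero and
$\psi\le-\lambda$.
\end{proof}

Finally, suppose that $u''+c_0(\sigma)u'=F$ on an interval of length one, with
$c_0$ bounded. On that interval,
\begin{equation}\label{eq:interp}
\sup|u'|\le C\big(\sup|u|+\sup|F|\big).
\end{equation}
To see this, integrate the equation from a point where $|u'|\le2\sup|u|$, which
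exists by the mean value theorem.

\section{Trapping and Escape Analysis}

We now determine when the saddle attracts trajectories, first without acceleration
and then with it.

\subsection{Analysis of ADMM}

\begin{theorem}\label{th:admm}
Let $x_0=(y_0,w_0)$.
\begin{itemize}
\item[(i)] Let $\kappa\le\kappa_\infty$ and $w_0\ne0$. Then the ADMM flow converges
to the global minimizer $\operatorname{sign}(w_0)e$. So do ADMM and GD whenever
$\|x_0\|\le R_0$ and $h\le h_1(R_0)$, where $h_1(R_0)>0$ is independent of $n$.
\item[(ii)] Let $\kappa>\kappa_\infty$ and
$w_0^{p-2}<(1-\kappa_\infty/\kappa)\|y_0\|^{2p-2}$. Then the ADMM flow converges to
the saddle.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with (i) for the algorithms. For ADMM, as long as $\xi_k$ lies in a fixed
sublevel set of $V$, the next points are bounded and
$x_{k+1}-\xi_{k+1}=\nu_{k+1}-\nu_k=O(h\|\xi_{k+1}-\xi_k\|)$. For both methods,
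\eqref{eq:scheme} therefore gives
\[
\xi_{k+1}-\xi_k=-hM\nabla V(\xi_k)+O(h\|\xi_{k+1}-\xi_k\|).
\]
For small $h$ it follows that $V(\xi_{k+1})\le V(\xi_k)-ch\|\nabla V(\xi_k)\|^2$. The
iterates stay in the sublevel set, and both the gradients and the steps tend to
zero. Hence $\xi_k$ converges to one of the three critical points.

Write $\xi_k=(y_k,w_k)$, $q_k=q(\xi_k)$ and $d_k=d(\xi_k)$. We claim that
\begin{equation}\label{eq:mult}
\begin{split}
y_{k+1}&=\big(1-hq_k+O(h^2q_kd_k)\big)\,y_k,\\
w_{k+1}&=\big(1+\kappa h(w_k^{p-2}-q_k)+O(h^2d_k^2)\big)\,w_k .
\end{split}
\end{equation}
For GD this holds without error terms. For ADMM, let $F=hD_f(x_{k+1})$ and
$B_k=hD_G(\xi_k)$. Then \eqref{eq:resolvent} gives
\[
x_{k+1}=(I+F)^{-1}(I-B_k)\xi_k,\qquad
\xi_{k+1}=(I+B_{k+1})^{-1}(I+F)^{-1}(I+FB_k)\xi_k .
\]
The diagonal matrices $F,B_k,B_{k+1}$ are $O(h)$, so $d(x_{k+1})$ and $d_{k+1}$ are
$O(d_k)$. The matrices are therefore $O(hd_k)$, with $y$-blocks $O(hq_k)$. It
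follows that the values of $q$, and also those of $w^{p-2}$, at the three points
$\xi_k,x_{k+1},\xi_{k+1}$ agree up to factors $1+O(hd_k)$. Expanding the product
proves \eqref{eq:mult}. In particular, $w_k$ keeps its sign and never vanishes.

Suppose that $\xi_k\to0$. Let
\[
\varrho=w^{p-2}/\|y\|^{2p-2}\in(0,\infty],\qquad \cD=\{\varrho\ge2^p\}.
\]
Since $q\le2^{p-2}(\|y\|^{2p-2}+w^{2p-2})$, we have $q\le w^{p-2}/2$ at the points of
$\cD$ with $|w|\le1/2$. By \eqref{eq:mult}, a step from a point of $\cD$ near the
origin increases $|w|$ and does not increase $\|y\|$, so it stays in $\cD$. As
$w_k\to0$, we must have $\varrho_k<2^p$ for all large $k$.

Consequently $w_k=o(\|y_k\|)$, $q_k\sim\|y_k\|^{2p-2}$ and $d_k=O(q_k)$. By
\eqref{eq:mult}, the increments of $\|y_k\|^{-(2p-2)}$ tend to $(2p-2)h$, so $q_k$ is
of exact order $1/k$. Using \eqref{eq:mult} again,
\begin{equation}\label{eq:ratio}
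\log\frac{\varrho_{k+1}}{\varrho_k}
=(p-2)h\big[\kappa w_k^{p-2}+(\kappa_\infty-\kappa)q_k\big]+O(k^{-2})
\ge\frac{c\varrho_k}{k}-\frac C{k^2}.
\end{equation}
This shows first that $\varrho_k$ is bounded away from zero, and then that
$\varrho_k\to\infty$, a contradiction.

The flow converges to a critical point because it is a gradient flow of the
coercive function $V$, in the metric $A^TA$, with finitely many critical points.
It satisfies $\dot y=-qy$, $\dot w=\kappa(w^{p-2}-q)w$ and
\begin{equation}\label{eq:ratioflow}
\dot\varrho=(p-2)\big[\kappa w^{p-2}+(\kappa_\infty-\kappa)q\big]\varrho .
\end{equation}
If $X\to0$, then as above $\varrho<2^p$ for large $t$ and $q$ is of exact order
$1/t$. Hence $\dot\varrho\ge c\varrho^2/t$, again a contradiction. This proves (i).

For (ii), use $w^{p-2}\le\varrho q$ in \eqref{eq:ratioflow}. Then $\varrho$ is
nonincreasing while $\varrho<1-\kappa_\infty/\kappa$. It stays bounded, so the limit
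cannot be $\pm e$.
\end{proof}

When $\kappa<\kappa_\infty$, the escape of the flow takes polynomial time. Indeed,
let $\|x_0\|=1$ and $\tau=|w_0|^{-(2p-2)/(\kappa_\infty-\kappa)}$. The ratio
$|w|/\|y\|^\kappa$ is nondecreasing, so $\|y\|^{2p-2}\ge c/\tau$ until the trajectory
enters $\cD$. Since $\|y\|^{2p-2}\le C/t$, it enters $\cD$ by time $O(\tau)$, with
$w^{p-2}\ge c/\tau$. Then $\frac{d}{dt}|w|\ge\kappa|w|^{p-1}/2$ until $|w|=1/2$, which
takes a further time $O(\tau)$. We claim no polynomial bound at
$\kappa=\kappa_\infty$.

\subsection{Analysis of A-ADMM}

\subsubsection*{Trapping above the threshold}

We prove convergence to the saddle in the following robust sense.

\begin{definition}
A trajectory is \emph{trapped} if it converges to the origin and, for each positive
time or iteration, every sufficiently small perturbation of its full state at that
moment also leads to the origin. The full state consists of the position and the
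velocity, together with the multipliers in the case of A-ADMM.
\end{definition}

The main tool is a Lyapunov function for the limit system. It has to cover the
standard case $p=4$, $r=3$, in which $c_w=0$ and the variable $W$ is undamped.

\begin{lemma}\label{lem:lyap}
Let $\kappa>\kappa_r$. There are a compact neighborhood $\cN$ of $\cS$ and a Lipschitz
function $\cE:\cN\to[0,\infty)$ that vanishes exactly on $\cS$ and is nonincreasing
along the limit system. If $c_w>0$, then $\cE'\le-c\,\cE$.
\end{lemma}
\begin{proof}
Let $\omega=\kappa Q_y-Q_w>0$ and $\Delta^2=\|Y'\|^2+(\|Y\|-R)^2$. For a small
$\theta>0$, define
\begin{align*}
H_1&=\tfrac12\|Y'\|^2+\Phi(Y)-\min\Phi+\theta\langle\nabla\Phi(Y),Y'\rangle,\\
H_2&=\tfrac12W'^2+\tfrac\omega2W^2-\tfrac\kappa pW^p+\theta c_wWW' .
\end{align*}
Near $\cS$, both $\Phi-\min\Phi$ and $\|\nabla\Phi\|^2$ are comparable to
$(\|Y\|-R)^2$. Hence $H_1$ is comparable to $\Delta^2$ and has gradient $O(\Delta)$,
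so $\sqrt{H_1}$ is Lipschitz. Also, $H_2$ is comparable to $W^2+W'^2$. By
\eqref{eq:Ylimit},
\[
H_1'=-c_y\|Y'\|^2+\theta\big(\langle\nabla^2\Phi\,Y',Y'\rangle
-c_y\langle\nabla\Phi,Y'\rangle-\|\nabla\Phi\|^2\big)\le-c\Delta^2 .
\]
In the limit system $Q=Q_y+O(\Delta)$, so \eqref{eq:W} gives
\begin{align*}
H_2'&=-c_w\big[(1-\theta)W'^2+\theta c_wWW'+\theta\omega W^2-\theta\kappa W^p\big]
+O(\Delta H_2)\\
&\le-c\,c_wH_2+C\Delta H_2 .
\end{align*}
Set $\cE=\sqrt{H_1}+H_2$. Then $\cE'\le-\Delta(c-CH_2)-c\,c_wH_2$. This remains true
on the invariant set $\Delta=0$. Choosing $\cN$ so small that $CH_2\le c/2$ proves
both claims.
\end{proof}

Fix $\ell>0$ such that $\cE>4\ell$ on the boundary of $\cN$. For $s\le4\ell$, let
$\cN_s$ be the open set $\{\Xi\in\cN:\cE(\Xi)<s\}$.

\begin{lemma}\label{lem:trap}
Let $\kappa>\kappa_r$. There is $T$, independent of $h\le h_0$, with the following
property. If the rescaled state of the A-ADMM flow or of an accelerated method lies
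in $\cN_\ell$ at some time $t\ge T$, then the trajectory is trapped.
\end{lemma}
\begin{proof}
Suppose that $\Xi_k\in\cN_{3\ell}$ and $t_k\ge T$. The solution of the limit system
starting at $\Xi_k$ stays in $\cN_{3\ell}$ and does not increase $\cE$. By
Lemma~\ref{lem:euler}, its value after time $1/k$ is within $O(t_k^{-\eta}/k)$ of
$\Xi_{k+1}$. The set $\cN_{3\ell}$ has positive distance from the boundary of $\cN$.
For large $T$ we conclude that $\Xi_{k+1}\in\cN$ and
\[
\cE(\Xi_{k+1})\le\cE(\Xi_k)+Ct_k^{-\eta}/k .
\]
Moreover, $\sum_{k\ge K}t_k^{-\eta}/k\le(1+1/\eta)\,t_K^{-\eta}$ for every $\delta$. For
the flow, $\Xi'=\mathcal F(\Xi,0)+O(\epsilon)$. Thus the upper right derivative of
$\cE(\Xi)$ is at most $C\epsilon$, which is integrable in $\sigma$.

In both cases we may choose $T$ so that the total increase of $\cE$ after time $T$
is less than $\ell$. By induction, or by continuity for the flow, a trajectory that
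is in $\cN_{2\ell}$ at a time $t\ge T$ stays in $\cN_{3\ell}$. Its rescaled state is
bounded, so it converges to the origin.

In the same way, a trajectory in $\cN_\ell$ stays in the open set $\cN_{2\ell}$. By
continuous dependence, a sufficiently small perturbation made at any moment also
lies in $\cN_{2\ell}$ at some later time beyond $T$, and hence converges to the
origin. For A-ADMM we take this time at least two iterations after the
perturbation, when the last two multipliers again satisfy \eqref{eq:resolvent}.
\end{proof}

\begin{theorem}\label{th:trap}
Let $\kappa>\kappa_r$.
\begin{itemize}
\item[(i)] There are $\theta\in(0,1/2]$ and $h_2>0$, independent of $n$, such that the
A-ADMM flow and all three accelerated methods with $h\le h_2$ are trapped from every
starting point with
\[
1/2\le\|y_0\|\le2,\qquad|w_0|\le\theta .
\]
If $x_0$ is uniform on the unit sphere, this has probability at least
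$1-2\exp(-n\theta^2/2)$.
\item[(ii)] For every $h\le h_0$, each accelerated method is trapped from a nonempty
open set of starting points.
\end{itemize}
\end{theorem}
\begin{proof}
Start the flow at $(y_0,0)$ with $y_0\ne0$. Then $w\equiv0$, and $Y$ solves
\eqref{eq:Ylimit} exactly, with $(Y,Y')\to0$ as $\sigma\to-\infty$. The function
$\frac12\|Y'\|^2+\Phi(Y)$ has derivative $-c_y\|Y'\|^2$. It starts from $0$ and
becomes negative. By LaSalle's principle the solution approaches the equilibria with
$\Phi<0$, that is, $\Xi\to\cS$.

Replacing $y_0$ by $\lambda^ay_0$ replaces $X(t)$ by $\lambda^aX(\lambda t)$, which only
shifts $\sigma$. The convergence is therefore uniform for $1/2\le\|y_0\|\le2$. At
some time $T_1\ge T$, all these rescaled states lie in $\cN_\ell$.

By continuous dependence, the same is true for $|w_0|\le\theta$ if $\theta$ is small,
and these states form a compact subset of $\cN_\ell$. By Lemma~\ref{lem:limit}, each
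method then has $\Xi_K\in\cN_\ell$ at $K=\lceil T_1/\delta\rceil$ when $h$ is small.
Lemma~\ref{lem:trap} shows that all these trajectories are trapped. The probability
estimate is the standard bound $\Pr(|w_0|>\theta)\le2\exp(-n\theta^2/2)$ for spherical
caps.

For (ii), note that the gradients of $f$ and $G$ are homogeneous of degree $2p-1$ on
the hyperplane $w=0$. Let $\|y_0\|=1$. The run with step $h$ from $(\lambda^ay_0,0)$ is
$\lambda^a$ times the run with step $\lambda^2h$ from $(y_0,0)$, and the two runs have
the same rescaled states. For small $\lambda$, the first run is thus in $\cN_\ell$ at
a time $t_K\ge T_1/\lambda\ge T$. This is an open condition on the starting point.
\end{proof}

Two remarks on Theorem~\ref{th:trap} follow.
\begin{itemize}
\item Together with Theorem~\ref{th:admm}, it separates the accelerated from the
unaccelerated algorithms on the whole interval $\kappa_r<\kappa\le\kappa_\infty$, with
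the same step and the same starting point.
\item At strict saddles, an arbitrarily small random change of the initial momentum
suffices for almost sure avoidance by the heavy ball method \cite{ONeill}. Here that
remedy fails, since the basin of the saddle has interior points in the full state
space.
\end{itemize}

\subsubsection*{Escape below the threshold}

We now show that $\kappa_r$ is the exact threshold for the flow. Trajectories that
start at rest form a null set in phase space, so it is not enough to find an
unstable direction. We combine a Pohozaev identity with analyticity.

\begin{theorem}\label{th:escape}
For every $\kappa>0$, each trajectory of the A-ADMM flow \eqref{eq:aflow} converges to
$0$, $e$ or $-e$. If $\kappa<\kappa_r$, then on each sphere $\|x_0\|=s>0$ the starting
points that lead to $0$ have only finitely many values of $w_0$. In particular,
almost every point of each sphere leads to a global minimizer.
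\end{theorem}
\begin{proof}
Let $\cB$ be the closed set of starting points for which $E(t)\ge0$ for all $t$.

\emph{Step 1: trajectories starting outside $\cB$.} By \eqref{eq:energy},
$\int_1^\infty\|\dot X\|^2\,dt/t<\infty$. Hence there are $s_j\to\infty$ with
$\int_{s_j}^{s_j+1}\|\dot X\|^2\,dt\to0$. Since $\ddot X$ is bounded, $\dot X\to0$
uniformly on these intervals. Integrating \eqref{eq:aflow} over them gives
$\nabla V(X(s_j))\to0$. Thus $\lim E$ is a critical value of $V$. If $x_0\notin\cB$,
this value is negative and so equals $\min V$. Then $X$ converges to $e$ or $-e$.

\emph{Step 2: decay on $\cB$.} Let $x_0\in\cB\setminus\{0\}$ and $m(t)=\|AX\|^2$.
Using $V(x)-\langle x,\nabla V(x)\rangle/p=-\|x\|^{2p}/(2p)$, we compute
\[
\frac d{dt}\Big[t^{r+1}E+\frac{r+1}{2p}\,t^r\dot m\Big]
=t^r\Big[\Big(\frac{r+1}p-\frac{r-1}2\Big)\|A\dot X\|^2
-\frac{r+1}{2p}\|X\|^{2p}\Big].
\]
The coefficient of $\|A\dot X\|^2$ is nonpositive because $r\ge(p+2)/(p-2)$.
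Integrating from $0$ and using $E\ge0$ gives
\begin{equation}\label{eq:poho}
t^r\dot m(t)\le-\int_0^t\tau^r\|X(\tau)\|^{2p}\,d\tau .
\end{equation}
So $m$ is strictly decreasing, and then \eqref{eq:poho} yields $\dot m\le-ctm^p$. It
also yields $\dot m\le-c(x_0)t^{-r}$ for $t\ge1$. We integrate the first inequality
over $[0,t]$ and the second over $[t,\infty)$ to obtain
\begin{equation}\label{eq:twosided}
m(t)\le Ct^{-2a}\quad(t>0),\qquad m(t)\ge c(x_0)\,t^{1-r}\quad(t\ge1).
\end{equation}
Here $C$ does not depend on $x_0$. In particular, $\cB$ is exactly the set of
starting points that lead to the origin, which proves the first assertion. Also, $Y$
and $Q$ are bounded uniformly on $\cB$.

\emph{Step 3: a uniform bound on $W$.} Choose $W_{\max}$ so that the coefficient of
$W$ on the right of \eqref{eq:W} is at least $\omega_0=2b(2b+c_w)$ whenever
$|W|\ge W_{\max}$. We have $W\to0$ as $\sigma\to-\infty$. If $|W|$ reached $W_{\max}$,
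then $\psi=W'/W\ge0$ at the first such time. By \eqref{eq:riccati}, $|W|$ would keep
increasing, with $\liminf\psi\ge2b$. Then $w=t^{-b}W$ would be unbounded. Hence
$|W|<W_{\max}$ on $\cB$.

\emph{Step 4: the limit of the rescaled state.} From now on $\kappa<\kappa_r$. Since
$y(t)$ stays on the line spanned by $y_0$, we may take $n=2$. Let
$x_0\in\cB\setminus\{0\}$. By Steps 2 and 3, $Y$ is bounded and solves
\eqref{eq:Ylimit} up to an error $O(\epsilon)$. By \eqref{eq:interp}, $Y'$ and $Y''$ are
bounded for large $\sigma$. The derivative of $\frac12Y'^2+\Phi(Y)$ is
$-c_yY'^2+O(\epsilon)$, so $\int^\infty Y'^2\,d\sigma<\infty$ and $Y'\to0$. Integrating the
equation over unit intervals gives $\nabla\Phi(Y)\to0$. Thus $Y$ tends to $0$ or
$\pm R$.

In either case $\lim\kappa Q\le\kappa Q_y<Q_w$. Lemma~\ref{lem:scalar} applies to
\eqref{eq:W} and gives $W=o(t^{-c_w})$, and $W'\to0$ by \eqref{eq:interp}. If $Y\to0$,
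then $Q\to0$, and the lemma applied to \eqref{eq:Y} gives $Y=o(t^{-c_y})$. Both
$a+c_y$ and $b+c_w$ are at least $(r-1)/2$, so $m=o(t^{1-r})$. This contradicts
\eqref{eq:twosided}. Therefore
\begin{equation}\label{eq:limitpoint}
(Y,Y',W,W',\epsilon)\to(\pm R,0,0,0,0).
\end{equation}

\emph{Step 5: analyticity.} Append $\epsilon'=-2(b-a)\epsilon$ to \eqref{eq:EF}. This
is an autonomous polynomial system. At the equilibrium \eqref{eq:limitpoint}, the
eigenvalues are $-2(b-a)$ and the roots of
\[
\lambda^2+c_y\lambda+(2p-2)Q_y\qquad\text{and}\qquad
\lambda^2+c_w\lambda-(Q_w-\kappa Q_y).
\]
Exactly one is positive and the others have negative real part. Let $\mathcal O$ and
$\chi$ be given by Theorem~\ref{th:stable}.

Fix $x_0\in\cB\setminus\{0\}$ and a small $\vartheta>0$. Choose $\sigma_0$ so large that
the extended state at $\sigma_0$ is within $\vartheta$ of the equilibrium, for $x_0$ and
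for all starting points $\tilde x_0$ near $x_0$. Suppose that $\tilde x_0\in\cB$. By
Step 3, its component $Y$ solves \eqref{eq:Ylimit} up to an error $O(\vartheta)$ for
$\sigma\ge\sigma_0$. As $(\pm R,0)$ is exponentially stable for \eqref{eq:Ylimit},
$(Y,Y')$ stays within $O(\vartheta)$ of it. Hence $Q=Q_y+O(\vartheta)$.
Lemma~\ref{lem:scalar} now gives $|W|\le\vartheta$, and \eqref{eq:interp} gives
$W'=O(\vartheta)$. For small $\vartheta$ the trajectory thus stays in $\mathcal O$, and
$\chi$ vanishes at its state at time $\sigma_0$. Conversely, if $\chi$ vanishes there,
then $X\to0$ and $\tilde x_0\in\cB$.

We have shown that, near each of its nonzero points, $\cB$ is the zero set of an
analytic function. By the identity theorem, the accumulation points of
$\cB\cap\{\|x_0\|=s\}$ form an open and closed subset of the circle. The point $(0,s)$
is not in $\cB$, because $Y\equiv0$ contradicts \eqref{eq:limitpoint}. Hence there is
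no accumulation point, and the intersection is finite.
\end{proof}

\subsubsection*{Other damping schedules}

It is natural to ask whether another damping can keep the accelerated rate and avoid
the trap. For a continuous $\mu:[1,\infty)\to[0,\infty)$, consider
\begin{equation}\label{eq:general}
\ddot X+\mu(t)\dot X+M\nabla V(X)=0,\qquad X(1)=x_0,\quad\dot X(1)=0 .
\end{equation}
Call $\mu$ \emph{accelerating} if there is $C_0$ such that, for all $\lambda\in(0,1]$
and $t\ge1$, the solution of
\[
\ddot u+\mu(t)\dot u+\lambda u=0,\qquad u(1)=1,\quad\dot u(1)=0,
\]
satisfies $\lambda u(t)^2\le C_0/t^2$. This asks for the $O(1/t^2)$ rate only on
one-dimensional convex quadratics.

\begin{theorem}\label{th:nogo}
Let $p=8$ and $\kappa=\kappa_\infty=7/3$, so that the ADMM flow converges to a global
minimizer whenever $w_0\ne0$. Suppose that $\mu$ is accelerating and that $t\mu(t)$ has
a limit in $[0,\infty]$. Then \eqref{eq:general} is trapped from a nonempty open set
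of starting points. Moreover, for each sufficiently small $s>0$ there is $c>0$,
independent of $n$, such that a uniform point of the sphere $\|x_0\|=s$ is trapped
with probability at least $1-2\exp(-cn)$.
\end{theorem}
\begin{proof}
Let $r=\lim t\mu(t)$. We first show that $2\le r<\infty$.

Suppose that $r=\infty$. Energy decay gives $|u|\le1$, so
\[
|\dot u(t)|\le\lambda\int_1^t\exp\Big(-\int_\tau^t\mu\Big)d\tau=\lambda\,o(t),
\]
uniformly in $\lambda$. With $\lambda=2C_0/t^2$ we get $u(t)\to1$ and
$t^2\lambda u(t)^2\to2C_0$ as $t\to\infty$. This is a contradiction.

Thus $r$ is finite. Take $\lambda=1$ and $L=u^2+\dot u^2+(r/t)u\dot u$. Then
$\dot L=-(r+o(1))L/t$, so $L=t^{-r+o(1)}$. On the other hand $u=O(1/t)$, and hence
$\dot u=O(1/t)$ by \eqref{eq:interp}. It follows that $r\ge2$.

For $p=8$ we have $1+2b=5/3<r$. Therefore $c_w>0$ and $\kappa>\kappa_r$. On $\cN$, the
rescaled form of \eqref{eq:general} is $\Xi'=\mathcal F(\Xi,0)+o(1)$. By
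Lemma~\ref{lem:lyap}, the upper right derivative of $\cE$ is at most $-c\,\cE+o(1)$.
Hence the open set $\cN_\ell$ is forward invariant after some time $T'$. Every
trajectory that is in $\cN_\ell$ after $T'$ is trapped.

Start \eqref{eq:general} at $(\lambda^ay_0,0)$ with $\|y_0\|=1$, and put
$X_\lambda(t)=\lambda^{-a}X(t/\lambda)$. Then $X_\lambda(\lambda)=(y_0,0)$, energy decay
gives $\|X_\lambda\|\le1$, and
\[
\dot X_\lambda(t)=-\int_\lambda^t\exp\Big(-\int_{\tau/\lambda}^{t/\lambda}\mu\Big)
M\nabla V(X_\lambda(\tau))\,d\tau .
\]
Let $T_1$ be the time in the proof of Theorem~\ref{th:trap}. The kernel lies in
$[0,1]$. As $\lambda\to0$ it tends to $(\tau/t)^r$, uniformly on
$\tau_0\le\tau\le t\le T_1$ for each $\tau_0>0$. By Gronwall's inequality,
$(X_\lambda,\dot X_\lambda)(T_1)$ converges to the state of \eqref{eq:volterra} started
at $(y_0,0)$. So the rescaled state of $X_\lambda$ at $T_1$ lies in $\cN_\ell$ for small
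$\lambda$. It equals the rescaled state of $X$ at time $T_1/\lambda$, which exceeds
$T'$ for small $\lambda$.

This condition is open in $x_0$. On the sphere of radius $s=\lambda^a$ it therefore
holds on a band $|w_0|\le\theta s$, where $\theta>0$ is independent of $n$ by rotational
symmetry. The bound for spherical caps completes the proof.
\end{proof}

\section{An Explicit Example}

For $p=4$ we have $a=1/3$, $b=1$, and
\[
\kappa_\infty=3,\qquad\kappa_r=\frac{9(r-2)}{3r-4}.
\]
The standard choice $r=3$ gives $\kappa_3=9/5$. The value $r=10$ used in the
experiment of \cite{FRV} gives $\kappa_{10}=36/13$.

Take $\kappa=2$ and $r=3$. In the variable $z=Ax$, the objective is
\[
\tfrac18\big(z_1^2+\dots+z_{n-1}^2+2z_n^2\big)^4-z_n^4 .
\]
Draw the starting point uniformly from the unit sphere and use a small fixed step.
By Theorem~\ref{th:admm}, plain gradient descent on this polynomial converges to a
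global minimizer almost surely. By Theorem~\ref{th:trap}, plain Nesterov's method
converges to the saddle with probability at least $1-2\exp(-cn)$.

The linearization in $w$ explains the difference. Near the origin, the hyperplane
$w=0$ is the floor of a valley bounded by two ridges at $|w|\approx\|y\|^3$. Beyond
the ridges the objective falls toward the minimizers. Under the gradient flow, $w$
shrinks like $\|y\|^2$. The valley narrows faster than this, so the trajectory crosses
a ridge. For a typical start $|w_0|$ is of order $n^{-1/2}$, and the bound after
Theorem~\ref{th:admm} gives an escape time $O(n^3)$.

Under the accelerated flow, $q\sim5/(9t^2)$ on the valley floor. The limiting linear
equation and its solutions are
\[
\ddot w+\frac3t\dot w+\frac{10}{9t^2}w=0,\qquad
w=\frac Ct\cos\Big(\frac13\log t+\varphi\Big).
\]
The half-width $\|y\|^3$ of the valley is also of order $1/t$. An oscillation that is
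initially small compared with the valley stays small compared with it, and the
trajectory follows the valley to the saddle.

\section{Conclusions}

The ADMM flow and the A-ADMM flow have the same critical points, but they need not
avoid the same saddles. For the tensor problem \eqref{eq:V}, the saddle starts to
attract a set of positive measure at $\kappa_\infty$ for the first flow and at the
smaller value $\kappa_r$ for the second; see Theorems~\ref{th:admm}, \ref{th:trap}
and~\ref{th:escape}. Between these values, and for small steps, ADMM and GD find a
global minimizer almost surely, while their accelerated versions converge to the
saddle with high probability. Theorem~\ref{th:nogo} shows that, among dampings for
which $t\mu(t)$ has a limit, the accelerated rate cannot be had without this loss.

The results concern a degenerate saddle and a constraint matrix that has the solution
as an eigenvector. We have not treated the boundary case $\kappa=\kappa_r$, and
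Theorems~\ref{th:escape} and~\ref{th:nogo} are proved only for flows. It remains open
whether an adaptive method can keep the $O(1/k^2)$ convex rate and avoid every saddle
that gradient descent avoids, using no randomness beyond its initialization.

\end{document}
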